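\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{gev}[pro]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Fel}{\mathrm{Fel}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A Lindeberg--Feller CLT in arbitrary dimension]{Stein's method and a quantitative Lindeberg--Feller CLT for Gaussian-smoothed sums in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Lindeberg--Feller theorem for standardized triangular arrays of independent random vectors whose dimension may depend on the row. Distances are measured in total variation after adding Gaussian noise of fixed variance per coordinate. An array is negligible, and its row sums are asymptotically normal at some noise level, if and only if its inner products with an independent copy satisfy a truncated exponential Lindeberg condition. For $n$ identically distributed summands, negligibility means that the dimension is $o(n)$. Only second moments are assumed. Both implications come from inequalities with dimension-free constants, which match up to a change of noise level, a Feller-type remainder and an exponent arbitrarily close to $1$. Necessity is proved by applying Stein's method to holomorphic polynomials of unbounded degree.
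\end{abstract}

\maketitle

\section{Introduction and preliminaries}

We first make precise what is asked of a Lindeberg--Feller theorem ``in arbitrary dimension''. The classical theorem is an equivalence. One side says that a sum of negligible independent terms is asymptotically normal. The other side involves the terms only through the sum of their laws, so that no convolution has to be computed. When the dimension grows with the number of terms, weak convergence has no meaning and a distance must be chosen. We use
\begin{equation*}
d_\sigma(X,X')=\sup_{B}\left|\Prob[X+\sigma G\in B]-\Prob[X'+\sigma G\in B]\right|,
\end{equation*}
where $B$ runs through all Borel subsets of $\R^N$, $G$ is an independent standard normal vector, and $\sigma>0$ does not depend on $N$. This is the Gaussian-smoothed total variation distance, see e.g.\ \cite{GGNP}. It is small precisely when no test can tell $X$ from $X'$ if each coordinate is observed with an error of size $\sigma$. In every fixed dimension it metrizes weak convergence.

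An example shows what it records as $N\to\infty$. Let $\Xi$ be standard normal in $\R^N$ and let $a_N\downarrow0$. The difference of the Fourier transforms of $\sqrt{1+a_N}\,\Xi$ and $\Xi$ tends to $0$ uniformly. However, the $d_\sigma$-distance tends to $0$ only if $a_N\sqrt N\to0$, since otherwise the Euclidean norm distinguishes the two laws.

\vspace{10pt}

Let $(N_n)$ be any sequence of positive integers. A {\em standard triangular array} (STA) is a family $\{\Xi_{n,k}:1\le k\le n\}$ such that, for each $n$,
\begin{enumerate}
\item $\Xi_{n,1},\ldots,\Xi_{n,n}$ are independent random vectors in $\R^{N_n}$;
\item $\E[\Xi_{n,k}]=0$ for all $k$;
\item $\Sigma_n=\sum_{k=1}^n\Xi_{n,k}$ has covariance matrix $I$.
\end{enumerate}
We write $\{\Xi^0_{n,k}\}$ for an independent copy of the array and $\Xi$ for a standard normal vector of the appropriate dimension. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and also of tensors, for which it is the Hilbert--Schmidt norm.

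The classical result reads as follows (\cite{F71}).

\begin{thm}[Lindeberg--Feller]\label{LF}
Let $N_n=1$. Then
\begin{equation}\label{classical}
\forall\epsilon>0:\ \sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right]\to0
\end{equation}
if and only if $\max_k\E|\Xi_{n,k}|^2\to0$ and $\Sigma_n$ converges weakly to $\Xi$.
\end{thm}

Its direct half was made quantitative in \cite{F68}. For the converse half, Hall and Barbour \cite{HB} proved the following inequality.

\begin{thm}\label{HBthm}
Let $N_n=1$, and let $\Delta_n$ be the Kolmogorov distance between $\Sigma_n$ and $\Xi$. Then, for a universal constant $C$,
\begin{align*}
\sum_k\E\left[\Xi_{n,k}^2;|\Xi_{n,k}|>1\right]+\sum_{j=3}^4\Big|\sum_k\E\big[\Xi_{n,k}^j;|\Xi_{n,k}|\le1\big]\Big|
\le C\Big(\Delta_n+\sum_k\big(\E\,\Xi_{n,k}^2\big)^2\Big).
\end{align*}
\end{thm}

Berckmoes, Lowen and Van Casteren \cite{BLV1} measure the failure of (\ref{classical}) by a {\em Lindeberg index}, the supremum over $\epsilon$ of the superior limit of the sums in (\ref{classical}). In \cite{BLV2}, which is our starting point, they obtain a multivariate result by Stein's method. Write $\phi_X(t)=\E[\exp(-i\ip tX)]$.

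\begin{thm}\label{BLVthm}
Let $N_n=N$ be fixed, and suppose that $\max_k\Prob[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$. Then $\sup_t\limsup_n|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|$ is at most twice the Lindeberg index.
\end{thm}

They observe that the dimension is absent from this bound, and suggest that the theory should reach beyond $\R^N$ with $N$ fixed. Dimension-free upper bounds are by now known for much stronger distances. The factor $N^{1/4}$ in Bentkus' inequality \cite{Be} for convex sets was removed by Ling \cite{Li}. Zhilova \cite{Zh} obtained the fourth-moment version below, improving on Fang and Koike \cite{FK}.

\begin{thm}\label{convexthm}
There is a universal constant $C$ such that, for all convex Borel sets $B$,
\begin{equation*}
|\Prob[\Sigma_n\in B]-\Prob[\Xi\in B]|\le C\min\Big\{\sum_k\E|\Xi_{n,k}|^3,\ \Big(\sum_k\E|\Xi_{n,k}|^4\Big)^{1/2}\Big\}.
\end{equation*}
\end{thm}

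The second bound also holds for the quadratic Wasserstein distance (Fang, Su, Wang and Wang \cite{FSWW}). These results are optimal for the worst array with given moments, but they do not decide whether a given array is asymptotically normal. Exact thresholds are known for particular models, such as Wishart matrices (Bubeck, Ding, Eldan and R\'acz \cite{BDER}) and Wishart tensors (De and Kunisky \cite{DK}). We are not aware of an analogue of Theorem \ref{LF} or Theorem \ref{HBthm} for general arrays of growing dimension.

We prove such analogues for the distances $d_\sigma$. No condition on the lengths $|\Xi_{n,k}|$ can serve. Their place is taken by the inner products $\ip{\Xi_{n,k}}{\Xi^0_{n,l}}$. Under a negligibility assumption, we show that $d_\sigma(\Sigma_n,\Xi)\to0$ for some $\sigma$ if and only if these inner products satisfy an exponential Lindeberg condition (Corollary \ref{CorMain}). As in Theorem \ref{LF}, the condition itself implies negligibility. The equivalence follows from two dimension-free inequalities, Theorems \ref{Direct} and \ref{Converse}.

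Exponentials of inner products of independent copies are familiar from the second moment method in signal detection (Ingster and Suslina \cite{IS}), and Hermite expansions in moment tensors were used for the CLT by Bonis \cite{Bo}. Our direct half combines these tools with the classical passage to an accompanying compound Poisson law. The main difficulty is the converse, where closeness in total variation has to control moment tensors of all orders at once. The nearest earlier result we know is that of Shamov \cite{Sh}: the kernel of an absolutely continuous random shift of a Gaussian measure has all polynomial moments after an equivalent change of measure. From that work we take the idea of combining polynomials in a shifted Gaussian vector with Nikishin's argument \cite{Ni}. We need exponential moments, and we need to sum them over all pairs of summands. The decisive step is a Stein identity for holomorphic polynomials, estimated in probability, which loses only a factor $C^m$ in degree $m$ (Proposition \ref{Stein}).

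\section{Formulation of the main results}

We begin by relating $d_\sigma$ to more familiar distances.

\begin{pro}\label{dsigma}
The distance $d_\sigma$ is non-increasing in $\sigma$. For every coupling of $X$ and $X'$ and every $t$,
\begin{equation}\label{compare}
\tfrac12e^{-\sigma^2|t|^2/2}\,|\phi_X(t)-\phi_{X'}(t)|\le d_\sigma(X,X')\le\E\min\Big\{1,\frac{|X-X'|}{2\sigma}\Big\}.
\end{equation}
In fixed dimension, each $d_\sigma$ metrizes weak convergence.
\end{pro}

\begin{proof}
Convolution does not increase the total variation distance $\dtv$. The first inequality follows by testing with $\exp(-i\ip t\cdot)$, and the second from $\dtv(x+\sigma G,y+\sigma G)\le|x-y|/(\sigma\sqrt{2\pi})$. For the last claim, combine (\ref{compare}) with L\'evy's continuity theorem and Skorokhod's representation.
\end{proof}

Put
\begin{equation*}
\Fel_n=\Big(\sum_{k,l=1}^n\big(\E\big[\ip{\Xi_{n,k}}{\Xi^0_{n,l}}^2\big]\big)^2\Big)^{1/2},\qquad\iota_{n,\sigma}=\max_kd_\sigma(\Xi_{n,k},0).
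\end{equation*}
We call the STA {\em negligible} if $\Fel_n\to0$ and $\iota_{n,\sigma}\to0$ for some $\sigma>0$.

\begin{pro}\label{negl}
If the summands in each row are identically distributed, then $\Fel_n=N_n/n$, and the STA is negligible if and only if $N_n/n\to0$. If $N_n=N$ is fixed, then an STA is negligible if and only if $v_n=\max_k\E|\Xi_{n,k}|^2\to0$.
\end{pro}

\begin{proof}
By (\ref{compare}), $\iota_{n,\sigma}\le\sqrt{v_n}/(2\sigma)$. The expectations in $\Fel_n$ are the numbers $\operatorname{tr}(\cov\Xi_{n,k}\cov\Xi_{n,l})$. In the first case they equal $N_n/n^2$, and $v_n=N_n/n$. In the second case they add up to $N$, none exceeds $v_n^2$, and one is at least $v_n^2/N$. So $v_n^2/N\le\Fel_n\le\sqrt Nv_n$.
\end{proof}

Let $\nu_n$ be the sum of the laws of $\Xi_{n,1},\ldots,\Xi_{n,n}$, and let
\begin{equation*}
\psi(u)=e^u-1-u-u^2/2.
\end{equation*}
For $\tau>0$ and a bounded Borel set $A$, define $\Psi_{n,\tau}(A)\ge0$ by
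\begin{align}
\Psi_{n,\tau}(A)^2&=\sum_{k,l=1}^n\E\left[\psi\big(\ip{\Xi_{n,k}}{\Xi^0_{n,l}}/\tau\big);\ \Xi_{n,k}\in A,\ \Xi^0_{n,l}\in A\right]\nonumber\\
&=\sum_{j\ge3}\frac1{j!\,\tau^j}\Big|\int_Ax^{\otimes j}\,d\nu_n\Big|^2.\label{series}
\end{align}
The second equality holds because $\ip xy^j=\ip{x^{\otimes j}}{y^{\otimes j}}$. Our Lindeberg fraction is
\begin{equation}\label{fraction}
L_{n,\tau}=\inf_A\left\{\nu_n(A^c)+\frac1\tau\Big|\int_{A^c}x^{\otimes2}\,d\nu_n\Big|+\Psi_{n,\tau}(A)\right\},
\end{equation}
where $A$ runs through the bounded Borel sets. It depends on the array only through $\nu_n$, and it is non-increasing in $\tau$. Following \cite{BLV1,BLV2}, we pass to indices and set
\begin{equation*}
\Lin_\tau=\limsup_{n\to\infty}\min\{1,L_{n,\tau}\},\qquad\lambda_\sigma=\limsup_{n\to\infty}d_\sigma(\Sigma_n,\Xi).
\end{equation*}

Our two main inequalities are proved in Sections \ref{secdirect} and \ref{secconverse}.

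\begin{thm}\label{Direct}
For every STA, every $n$, every $\tau>0$ and $\sigma^2=8\tau$,
\begin{equation*}
d_\sigma(\Sigma_n,\Xi)\le2L_{n,\tau}.
\end{equation*}
Moreover, $\iota_{n,\sigma}\le L_{n,\tau}+L_{n,\tau}^{1/2}$ and $\Fel_n^{1/2}\le\tau\big(L_{n,\tau}+3L_{n,\tau}^{1/2}\big)$.
\end{thm}

\begin{thm}\label{Converse}
For each $0<\theta<1$ there is a constant $K$, depending only on $\theta$, with the following property. For every STA, every $n$, every $\sigma>0$ with $\iota_{n,\sigma}\le1/8$, and every $\tau\ge K(1+\sigma^2)$,
\begin{equation*}
\min\{1,L_{n,\tau}\}\le K\big(d_\sigma(\Sigma_n,\Xi)+\Fel_n\big)^\theta.
\end{equation*}
\end{thm}

\begin{gev}[Lindeberg--Feller CLT in arbitrary dimension]\label{CorMain}
For every STA the following are equivalent.
\begin{enumerate}
\item[(a)] $\Lin_\tau=0$ for some $\tau>0$.
\item[(b)] The STA is negligible and $d_\sigma(\Sigma_n,\Xi)\to0$ for some $\sigma>0$.
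\end{enumerate}
Furthermore, if $\Fel_n\to0$ and $\iota_{n,\sigma}\to0$, then, with $\theta$ and $K$ as above,
\begin{equation*}
\big(K^{-1}\Lin_{K(1+\sigma^2)}\big)^{1/\theta}\le\lambda_\sigma\le2\,\Lin_{\sigma^2/8}.
\end{equation*}
\end{gev}

\begin{proof}
The inequalities follow from Theorems \ref{Direct} and \ref{Converse} by taking superior limits. Theorem \ref{Direct} shows that (a) implies (b). If (b) holds, we may enlarge $\sigma$ until also $\iota_{n,\sigma}\to0$. The first inequality then gives (a).
\end{proof}

If the largest summand stays bounded with high probability, the noise level is irrelevant, and only the three quantities of Theorem \ref{HBthm} remain.

\begin{gev}\label{CorBounded}
Suppose that the STA is negligible and that $\nu_n(|x|>b)\to0$ for some fixed $b>0$. Then $d_\sigma(\Sigma_n,\Xi)\to0$ for some $\sigma>0$ if and only if this holds for every $\sigma>0$, and if and only if
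\begin{equation}\label{three}
\Big|\int_{|x|>b}x^{\otimes2}\,d\nu_n\Big|+\Big|\int_{|x|\le b}x^{\otimes3}\,d\nu_n\Big|+\Big|\int_{|x|\le b}x^{\otimes4}\,d\nu_n\Big|\to0.
\end{equation}
\end{gev}

\begin{proof}
Write $B=\{|x|\le b\}$ and $M_j(E)=\int_Ex^{\otimes j}d\nu_n$, so that
\begin{equation*}
|M_j(E)|^2=\iint_{E\times E}\ip xy^j\,d\nu_n\,d\nu_n.
\end{equation*}
For $j\ge4$ we have $|M_j(B)|\le b^{j-4}|M_4(B)|$. Hence (\ref{three}) gives $L_{n,\tau}\to0$ for all $\tau$, and Theorem \ref{Direct} gives $\lambda_\sigma=0$ for all $\sigma$.

Now let $\lambda_\sigma=0$ for some $\sigma$. By Corollary \ref{CorMain} there are sets $A_n$ for which $\nu_n(A_n^c)$, $|M_2(A_n^c)|$, $|M_3(A_n)|$ and $|M_4(A_n)|$ tend to $0$. For $j=2,3,4$ we have $|M_j(B\setminus A_n)|\le b^j\nu_n(A_n^c)\to0$ and, by H\"older's inequality,
\begin{equation*}
|M_j(A_n\setminus B)|^2\le\nu_n(B^c)^{2-j/2}\,|M_4(A_n)|^{j/2}\to0.
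\end{equation*}
So $A_n$ may be replaced by $B$, which is (\ref{three}).
\end{proof}

{\bf Remarks} (1) By (\ref{compare}), $d_\sigma(\Sigma_n,\Xi)\to0$ whenever the total variation, Wasserstein or Prokhorov distance tends to $0$. For negligible arrays, condition (a) is therefore necessary for the CLT in each of these distances. We do not claim that it is sufficient for them, or for the distance over convex sets.

(2) The lengths of the summands do not decide the matter. Let $N=N_n=o(n)$, and let the $\sqrt n\,\Xi_{n,k}$ be copies of a vector $X$ with $|X|^2=N$. Then (\ref{classical}) holds, whereas (\ref{three}) reads
\begin{equation*}
\E\big[\ip X{X^0}^3\big]=o(n),\qquad\E\big[\ip X{X^0}^4\big]=o(n^2).
\end{equation*}
This always holds if $X$ is uniform on $\{-1,1\}^N$. If $X$ is uniform on the vertices of a regular simplex (compare \cite{Zh}), then $\ip X{X^0}$ equals $N$ with probability $1/(N+1)$ and $-1$ otherwise. In that case it holds if and only if $N=o(\sqrt n)$.

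(3) In Corollary \ref{CorMain} the exponential cannot be replaced by moments, and ``some $\sigma$'' cannot be replaced by ``every $\sigma$''. Let $N=\lfloor\sqrt n\rfloor$ be large. With probability $1/n$, let $\Xi_{n,k}$ be uniform on the $2N$ coordinate vectors $\pm Re_i$. Otherwise let it be uniform on $\{-a,a\}^N$, where $(n-1)a^2+R^2/N=1$. For $R\le\log N$, we have $|\int x^{\otimes j}d\nu_n|\le R^j/\sqrt N+O(N/n)\to0$ for every $j\ge3$. With probability tending to $1/e$ there is exactly one large summand, and then some coordinate of $\Sigma_n+\sigma G$ equals $\pm R$ up to a term of bounded variance. The coordinates of $\Xi+\sigma G$ stay below $\sqrt{2(1+\sigma^2)\log N}$ in absolute value with probability tending to $1$. So $R=\log N$ gives $\lambda_\sigma\ge1/e$ for all $\sigma$. If instead $R^2=b\log N$, then $\lambda_\sigma\ge1/e$ for $2(1+\sigma^2)<b$. But $L_{n,\tau}\le N^{(b/\tau-1)/2}+o(1)$, so $\lambda_\sigma=0$ for $\sigma^2>8b$.

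(4) Negligibility cannot be dropped from (b). For identically distributed normal summands with $N_n\ge n$, the sum is exactly normal, while $\Fel_n\ge1$ excludes (a).

(5) We have not tried to keep $K$ small, and we do not know whether Theorem \ref{Converse} holds with $\theta=1$.

\section{Proof of Theorem \ref{Direct}}\label{secdirect}

From now on $n$ is fixed, and we write $N$, $\nu$, $\Sigma$, $\Fel$, $X_k$ for $N_n$, $\nu_n$, $\Sigma_n$, $\Fel_n$, $\Xi_{n,k}$. Given a bounded Borel set $A$, let $\rho$ be the restriction of $\nu$ to $A$, and put
\begin{equation*}
Y_k=X_k1_A(X_k),\quad p=\nu(A^c),\quad\kappa_2=\int x^{\otimes2}d\rho-I,\quad\kappa_j=\int x^{\otimes j}d\rho\quad(j\ne2).
\end{equation*}
Let $(Y_k^0)$ be an independent copy of $(Y_k)$, and let $S$ be the sum of the points of a Poisson process with intensity $\rho$. Thus $\kappa_j$ is the difference between the $j$th cumulant tensors of $S$ and $\Xi$.

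The matrices $\Gamma_k=\E[X_k^{\otimes2};X_k\notin A]$ add up to $-\kappa_2$. Put $y_k=\E Y_k=-\E[X_k;X_k\notin A]$. The Cauchy--Schwarz inequality gives $y_k^{\otimes2}\le\Gamma_k$ as quadratic forms and, since $\cov X_k\le I$, also $|y_k|^2\le\Prob[X_k\notin A]$. Applying it to $\kappa_1=-\int_{A^c}x\,d\nu$ as well, we get
\begin{equation}\label{means}
|\kappa_1|^2\le p|\kappa_2|,\qquad\Big(\sum_{k,l}\ip{y_k}{y_l}^2\Big)^{1/2}=\Big|\sum_ky_k^{\otimes2}\Big|\le\min\{p,|\kappa_2|\}.
\end{equation}
For $\tau>0$ let
\begin{equation*}
a_{kl}=\E\big[e^{\ip{Y_k}{Y_l^0}/\tau}\big]-1,\qquad\alpha(\tau)=\Big(\sum_{k,l}a_{kl}^2\Big)^{1/2}.
\end{equation*}
With $\varphi(u)=e^u-1-u\ge0$, it follows from (\ref{means}) that
\begin{equation}\label{alpha}
\alpha(\tau)\le\frac{\min\{p,|\kappa_2|\}}\tau+\Big(\sum_{k,l}\big(\E\,\varphi(\ip{Y_k}{Y_l^0}/\tau)\big)^2\Big)^{1/2}.
\end{equation}

Let $\gamma_\tau$ denote the centered normal law with covariance $\tau I$, as well as its density. Its translate by $x$ has the relative density
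\begin{equation*}
\ell_x(y)=e^{(\ip xy-|x|^2/2)/\tau}=\sum_{j\ge0}\frac1{j!}\ip{x^{\otimes j}}{H_j(y)},\qquad H_j=\frac{(-\nabla)^j\gamma_\tau}{\gamma_\tau}.
\end{equation*}
We have $\int\ell_x\ell_{x'}\,d\gamma_\tau=e^{\ip x{x'}/\tau}$. Consequently, the Hermite tensors $H_j$ of different orders are orthogonal, and $\int\ip T{H_j}^2d\gamma_\tau=j!\,\tau^{-j}|T|^2$ for real symmetric $T$.

\begin{lem}\label{Poissonize}
We have $d_{2\sqrt\tau}\big(\sum_kY_k,S\big)\le\alpha(\tau)$ and $d_{\sqrt\tau}(Y_k,0)\le\frac12\alpha(\tau)^{1/2}$.
\end{lem}

\begin{proof}
Products and exponentials of measures refer to convolution, $\|\cdot\|_1$ is the total variation norm, and $\alpha=\alpha(\tau)$. Let $U_k$ be the law of $Y_k$ minus $\delta_0$, and $U=\sum_kU_k$. Then $S$ has law $e^U$. The densities $u_k$ of $U_k\gamma_\tau$ with respect to $\gamma_\tau$ satisfy $\int u_ku_l\,d\gamma_\tau=a_{kl}$. Thus $\|U_k\gamma_\tau\|_1^2\le a_{kk}\le\alpha$, which is the second claim.

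For the first claim we may assume $\alpha\le1$. The measure $\sum_kU_k^j\gamma_{j\tau}$ is the image under addition of the measure with density $\sum_ku_k^{\otimes j}$ with respect to $\gamma_\tau^{\otimes j}$. Its norm is therefore at most $(\sum_{k,l}a_{kl}^j)^{1/2}$. It follows that
\begin{equation}\label{powers}
\Big\|\sum_kU_k^2\gamma_{4\tau}\Big\|_1\le\alpha,\quad\Big\|\sum_kU_k^3\gamma_{4\tau}\Big\|_1\le\alpha,\quad\sum_k\|U_k^4\gamma_{4\tau}\|_1\le\sum_ka_{kk}^2\le\alpha.
\end{equation}
For $0\le s\le1$ consider the probability measure $\mu_s=e^{(1-s)U}\prod_k(\delta_0+sU_k)$. Let $\mu_{s,k}$ be the probability measure obtained by omitting the $k$th factor. Using $\mu_{s,k}=\mu_s-sU_k\mu_{s,k}$ three times, we find
\begin{equation*}
\frac{d\mu_s}{ds}=\sum_kU_k(\mu_{s,k}-\mu_s)=-s\mu_s\sum_kU_k^2+s^2\mu_s\sum_kU_k^3-s^3\sum_kU_k^4\mu_{s,k}.
\end{equation*}
By (\ref{powers}), $\|(\mu_1-\mu_0)\gamma_{4\tau}\|_1\le(\frac12+\frac13+\frac14)\alpha\le2\alpha$.
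\end{proof}

\begin{lem}\label{PoissonGauss}
\begin{equation*}
d_{\sqrt\tau}(S,\Xi)\le\frac12\Big(\sum_{j\ge1}\frac{|\kappa_j|^2}{j!\,\tau^j}\Big)^{1/2}.
\end{equation*}
\end{lem}

\begin{proof}
The path $e^{sU}\gamma_{1-s+\tau}$, $0\le s\le1$, joins the two smoothed laws. Its derivative is the convolution of the probability measure $e^{sU}\gamma_{1-s}$ with $U\gamma_\tau-\frac12\Delta\gamma_\tau$. The density of the latter measure with respect to $\gamma_\tau$ is
\begin{equation*}
\int(\ell_x-1)\,\rho(dx)-\frac12\ip I{H_2}=\sum_{j\ge1}\frac1{j!}\ip{\kappa_j}{H_j}.
\end{equation*}
It remains to bound its $L^1$-norm by its $L^2$-norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Direct}]
Fix $A$, and put $q=|\kappa_2|/\tau$, $\Psi=\Psi_{n,\tau}(A)$ and $L=p+q+\Psi$. Since $0\le\varphi(u)\le\varphi(u)+\varphi(-u)=2(\cosh u-1)$ and $\cosh u\ge1+u^2/2$,
\begin{equation*}
\varphi(u)^2\le2\cosh2u+6-8\cosh u\le\psi(2u)+\psi(-2u).
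\end{equation*}
Replacing $\psi(u)$ by $\psi(-u)$ in (\ref{series}) only changes the sign of the odd terms. So (\ref{alpha}) and Jensen's inequality give $\alpha(2\tau)\le q/2+\sqrt2\,\Psi$. By the two lemmas and (\ref{means}),
\begin{equation*}
d_\sigma(\Sigma,\Xi)\le p+\alpha(2\tau)+\tfrac12\big(\sqrt{pq}+q+\Psi\big)\le2L,
\end{equation*}
and $d_\sigma(X_k,0)\le p+\frac12\alpha(2\tau)^{1/2}\le L+L^{1/2}$.

Finally, $\Fel^{1/2}$ is the Schatten $4$-norm of the linear map that sends the $k$th basis vector of $\R^n$ to $\cov X_k=\E[Y_k^{\otimes2}]+\Gamma_k$. As $\ip{\Gamma_k}{\Gamma_l}\ge0$, the triangle inequality yields
\begin{align*}
\Fel^{1/2}&\le\Big(\sum_{k,l}\big(\E\ip{Y_k}{Y_l^0}^2\big)^2\Big)^{1/4}+\Big(\sum_{k,l}\ip{\Gamma_k}{\Gamma_l}^2\Big)^{1/4}\\
&\le|\kappa_4|^{1/2}+|\kappa_2|\le\tau\big(24^{1/4}\Psi^{1/2}+q\big).
\end{align*}
Now take the infimum over $A$.
\end{proof}

\section{Proof of Theorem \ref{Converse}}\label{secconverse}

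We first construct the set $A$. Next we show that $|\kappa_j|$ grows at most like $\sqrt{j!}$ times a geometric sequence. Finally we show that $\kappa_1,\ldots,\kappa_4$ are small, and interpolate.

Let $Z=G_1+iG_2$, with $G_1,G_2$ independent and standard normal in $\R^N$. The law of $Z$ is invariant under multiplication by complex numbers of modulus $1$. Let $\mathcal P_m$ be the Hilbert space of holomorphic polynomials on $\C^N$ of degree at most $m$, with $\|f\|^2=\E|f(Z)|^2$. We extend $\ip\cdot\cdot$ bilinearly to complex tensors. For symmetric tensors $T_j$,
\begin{equation}\label{Fock}
f(z)=\sum_j\ip{T_j}{z^{\otimes j}}\quad\Longrightarrow\quad\|f\|^2=\sum_j2^jj!\,|T_j|^2.
\end{equation}
Write $f_w=f(w+\cdot)$ and $\mathcal Ef(z)=\ip z{\nabla f(z)}$. For $f\in\mathcal P_m$, formula (\ref{Fock}) gives
\begin{gather}
\E\|f_Z\|^2=\E|f(\sqrt2Z)|^2\le2^m\|f\|^2,\label{shift}\\
\|\mathcal Ef\|\le m\|f\|,\qquad|\nabla f(0)|^2\le\tfrac12\|f\|^2,\qquad\sum_{a=1}^N\|\partial_af\|^2\le\tfrac m2\|f\|^2.\label{deriv}
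\end{gather}
Let $\mathcal H_j$ be the set of homogeneous polynomials $h$ of degree $j$ with $\|h\|\le1$. Since $\binom{2j}j\le4^j$, and symmetrization does not increase the norm of a tensor,
\begin{equation}\label{product}
h,h'\in\mathcal H_j\quad\Longrightarrow\quad2^{-j}hh'\in\mathcal H_{2j}.
\end{equation}

We work in $\C^N$ in order to use the following standard estimate of Remez type. Throughout, $\zeta$ is uniform on the unit circle and independent of everything else.

\begin{lem}\label{circle}
Let $q$ be a complex polynomial in one variable of degree at most $m$, where $m\ge1$. Let $a$ be its coefficient of order $m$ or of order $0$. Then, for $M>0$,
\begin{equation*}
\Prob\big[|q(\zeta)|<3^{-Mm}|a|\big]\le\frac1{M+1}.
\end{equation*}
\end{lem}

\begin{proof}
After reversing the coefficients if necessary and normalizing, we may assume that $q$ is monic of degree $m$ and $a=1$. Let $E$ be the event in question and $w$ its probability. For every $b\in\C$,
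\begin{equation*}
\E\big[\log|\zeta-b|;E\big]\ge-(1-w)\log3.
\end{equation*}
Indeed, for $|b|\ge2$ the integrand is non-negative, while for $|b|<2$ we use $\E\log|\zeta-b|\ge0$ and $|\zeta-b|\le3$. Summing over the roots of $q$ gives $wM\le1-w$.
\end{proof}

Until the end of the paper we assume that
\begin{equation}\label{standing}
\iota_{n,\sigma}\le\frac18,\qquad\epsilon:=d_\sigma(\Sigma,\Xi)+\Fel\le\frac1{128}.
\end{equation}
Note that $\epsilon>0$. Put $r_0=\sqrt{1+\sigma^2}$ and, for $r\ge r_0$, put $\sigma_r=\sqrt{r^2-1}\ge\sigma$. The next lemma says that values of a summand which could be detected in Gaussian noise are rare.

\begin{lem}\label{rare}
Let $r\ge r_0$, let $B\subset\C^N$ be a Borel set, and let $E$ be the set of $x\in\R^N$ with $\Prob[Z+x/r\in B]\ge1/2$. Then
\begin{equation*}
\min\{1,\nu(E)\}\le32\big(\Prob[Z\in B]+\epsilon\big).
\end{equation*}
\end{lem}

\begin{proof}
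Put $W=(\Sigma+\sigma_rG_1)/r+iG_2$. By (\ref{standing}), $\dtv(W,Z)\le\epsilon$ and $\dtv(W-X_k/r,Z)\le1/4$. As $W-X_k/r$ is independent of $X_k$,
\begin{equation*}
\Prob[W\in B,\ X_k\in E]\ge\tfrac14\Prob[X_k\in E].
\end{equation*}
Let $M$ count the $k$ with $X_k\in E$, and let $w=\nu(E)=\E M$. Then $\E M^2\le w+w^2$, and
\begin{equation*}
\frac{w^2}{16}\le\big(\E[M;W\in B]\big)^2\le(w+w^2)\big(\Prob[Z\in B]+\epsilon\big).
\end{equation*}
Since $\min\{1,w\}\le2w/(1+w)$, the lemma follows.
\end{proof}

Let $\rho_r$ denote the image of $\rho$ under $x\mapsto x/r$.

\begin{pro}\label{truncation}
There is a bounded Borel set $A$ with $p\le65\epsilon$ such that, for all $r\ge r_0$ and $j,m\ge1$,
\begin{align}
\rho_r\{x:|h(x)|>48^ju\}&\le u^{-2}&&(h\in\mathcal H_j,\ u\ge1),\label{T1}\\
\rho_r\{x:\|f_x\|\le3^{-100m}\|f\|\}&\le1&&(0\ne f\in\mathcal P_m).\label{T2}
\end{align}
\end{pro}

\begin{proof}
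We use an exhaustion argument in the manner of \cite{Ni}. Call a Borel set $E$ {\em exposed} if there are $j\ge1$, $h\in\mathcal H_j$ and $0<w\le\min\{1/2,\nu(E)\}$ such that $|h(x/r_0)|\ge8\cdot3^jw^{-1/2}$ on $E$. We claim that disjoint exposed sets $E_1,\ldots,E_s$, with data $(j_i,h_i,w_i)$, satisfy $\sum_i\nu(E_i)\le64\epsilon$.

By induction on $s$ we may assume that $\sum_{i<s}w_i\le64\epsilon\le1/2$. Hence
\begin{equation*}
\sum_{i\le s}w_i\le y:=\min\Big\{1,\sum_{i\le s}\nu(E_i)\Big\}.
\end{equation*}
By Chebyshev's inequality, $B=\bigcup_i\{|h_i|\ge8w_i^{-1/2}\}$ satisfies $\Prob[Z\in B]\le y/64$. Let $x\in E_i$. By homogeneity and circular symmetry, $|h_i(Z+x/r_0)|$ has the law of $|h_i(Z+\zeta x/r_0)|$. As a polynomial in $\zeta$, the function $h_i(Z+\zeta x/r_0)$ has the coefficient $h_i(x/r_0)$ in order $j_i$. Lemma \ref{circle} with $M=1$ gives $\Prob[Z+x/r_0\in B]\ge1/2$. By Lemma \ref{rare}, $y\le y/2+32\epsilon$. So $y\le64\epsilon<1$, which proves the claim.

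A maximal family of disjoint exposed sets is countable, and its union has measure at most $64\epsilon$. Let $A$ be the complement of this union, intersected with a ball so large that $p\le65\epsilon$. Then $A$ has no exposed subset. A failure of (\ref{T1}) for $r=r_0$ would produce one, with $w=u^{-2}/4$. For $r>r_0$, (\ref{T1}) follows by homogeneity.

For (\ref{T2}), let $B=\{z:\|f_z\|<3^{-99m}\|f\|\}$. The inner product of $f_{\zeta Z}$ with $f$ in $\mathcal P_m$ is a polynomial in $\zeta$ with constant term $\|f\|^2$. Lemma \ref{circle} with $M=99$ gives $\Prob[Z\in B]\le1/100$. If $\|f_{x/r}\|\le3^{-100m}\|f\|$, then (\ref{shift}) and Markov's inequality give $\Prob[Z+x/r\notin B]\le(2/9)^m$. Since $32(1/100+1/128)<1$, Lemma \ref{rare} yields (\ref{T2}).
\end{proof}

We fix this set $A$ and, for $r\ge r_0$, put
\begin{equation*}
c_j(r)=\frac{|\kappa_j|}{r^j\sqrt{2^jj!}},\qquad D(r)=d_{\sigma_r}(S,\Xi).
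\end{equation*}
The function $D$ is non-increasing. For $j\ge3$,
\begin{equation}\label{gram}
\iint\ip xy^j\,d\rho_r\,d\rho_r=2^jj!\,c_j(r)^2,\qquad\sup_{h\in\mathcal H_j}\Big|\int h\,d\rho_r\Big|=c_j(r).
\end{equation}

We shall use three standard facts. Let $\Pi$ be a Poisson process with finite intensity measure $\eta$, and let $v$ be bounded and measurable. The Mecke formula (\cite[Chapter 4]{LP}) states that
\begin{equation}\label{Mecke}
\E\sum_{x\in\Pi}v(\Pi-\delta_x,x)=\E\int v(\Pi,x)\,\eta(dx).
\end{equation}
Expanding the square with (\ref{Mecke}) gives the Skorohod isometry and hence, by the Cauchy--Schwarz inequality,
\begin{align}
&\E\Big|\sum_{x\in\Pi}v(\Pi-\delta_x,x)-\int v(\Pi,x)\,\eta(dx)\Big|^2\label{PoissonDiv}\\
&\quad\le\E\int|v(\Pi,x)|^2\eta(dx)+\E\iint|v(\Pi+\delta_y,x)-v(\Pi,x)|^2\,\eta(dx)\,\eta(dy).\nonumber
\end{align}
Its Gaussian counterpart (\cite[Proposition 1.3.1]{Nu}) states that, for a standard normal vector $G$ and a bounded Lipschitz vector field $u$,
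\begin{equation}\label{GaussDiv}
\E\big|\ip G{u(G)}-\operatorname{div}u(G)\big|^2\le\E|u(G)|^2+\E|\nabla u(G)|^2.
\end{equation}
Both inequalities extend to complex values by separating real and imaginary parts.

\begin{pro}\label{Stein}
Let $r\ge r_0$ and $D(r)\le1/100$. Suppose that $\beta\ge1$ and
\begin{equation}\label{embed}
\int|f(x)-f(0)|^2\,\rho_r(dx)\le\beta\|f\|^2
\end{equation}
for all holomorphic polynomials $f$. Then $c_m(r)\le\beta C_0^m$ for all $m\ge1$, where $C_0=3^{204}$.
\end{pro}

\begin{proof}
Let $\Pi$ be a Poisson process with intensity $\rho_r$, independent of $G=(G_1,G_2)$. Put $s=\sigma_r/r$ and
\begin{equation*}
W=\sum_{x\in\Pi}x+sG_1+iG_2.
\end{equation*}
Then $\dtv(W,Z)=D(r)\le1/100$.

{\em The Stein identity.} For $f$ as in (\ref{Fock}), let
\begin{equation*}
\Lambda(f)=\int\mathcal Ef\,d\rho_r-r^{-2}\Delta f(0)=\sum_{j\ge1}j\,r^{-j}\ip{T_j}{\kappa_j},
\end{equation*}
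where $\Delta=\sum_a\partial_a^2$. We may assume $\kappa_m\ne0$. Let $F$ be the positive multiple of $\ip{\kappa_m}{z^{\otimes m}}$ with $\|F\|=1$, and put
\begin{equation*}
Q(w)=mF(w)-\Lambda(F_w).
\end{equation*}
Then $Q\in\mathcal P_m$ and $Q(0)=-m\,c_m(r)$. By Euler's identity, $mF(W)=\ip W{\nabla F(W)}$. Also $\ip x{\nabla F(W)}=(\mathcal EF_{W-x})(x)$ and $s^2-1=-r^{-2}$. Therefore $Q(W)=J_1+J_2$, where
\begin{align*}
J_1&=\sum_{x\in\Pi}(\mathcal EF_{W-x})(x)-\int(\mathcal EF_W)(x)\,\rho_r(dx),\\
J_2&=\ip Gu-\operatorname{div}_Gu,\qquad u=\big(s\nabla F_W(0),\,i\nabla F_W(0)\big).
\end{align*}

{\em Localization.} Put $R_0=10\cdot2^{m/2}$ and $R=3^{100m}R_0$. Let $\pi(f)=Rf/\max\{R,\|f\|\}$ be the projection of $\mathcal P_m$ onto the ball of radius $R$. For $f\ne0$,
\begin{equation}\label{proj}
\|\pi(g)-\pi(f)\|\le2R\,\frac{\|g-f\|}{\|f\|}.
\end{equation}
Define $\tilde J_1$, $\tilde u$ and $\tilde J_2$ by replacing $F_w$ with $\pi(F_w)$ in the formulas for $J_1$, $u$ and $J_2$.

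By (\ref{embed}), (\ref{shift}) and (\ref{deriv}), every $f\in\mathcal P_m$ satisfies
\begin{gather*}
\int|\mathcal Ef|^2d\rho_r\le\beta m^2\|f\|^2,\\
\int\|f_y-f\|^2\rho_r(dy)=\E\int|f_Z(y)-f_Z(0)|^2\rho_r(dy)\le2^m\beta\|f\|^2.
\end{gather*}
Hence (\ref{PoissonDiv}), applied conditionally on $G$, and (\ref{proj}) give
\begin{equation*}
\E|\tilde J_1|^2\le\beta m^2R^2+\beta m^2\,\E\int\|\pi(F_{W+y})-\pi(F_W)\|^2\rho_r(dy)\le5\cdot2^m\beta^2m^2R^2.
\end{equation*}
By (\ref{deriv}) and (\ref{proj}), $|\tilde u|^2\le R^2$ and $|\nabla_G\tilde u|^2\le4mR^2$ almost everywhere. So (\ref{GaussDiv}), applied conditionally on $\Pi$, gives $\E|\tilde J_2|^2\le5mR^2$. By Chebyshev's inequality,
\begin{equation}\label{ev1}
|\tilde J_1+\tilde J_2|\le10\cdot2^{m/2}\beta mR
\end{equation}
with probability at least $3/4$.

{\em Removing the localization.} We have $Q(W)=\tilde J_1+\tilde J_2$ as soon as
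\begin{equation}\label{ev2}
\|F_W\|\le R_0\quad\text{and}\quad\|F_{W-x}\|\le R\ \text{ for all }x\in\Pi.
\end{equation}
By (\ref{shift}), $\Prob[\|F_Z\|>R_0]\le1/100$. Thus $\Prob[\|F_W\|>R_0]\le2/100$. By (\ref{Mecke}), the probability that the first part of (\ref{ev2}) holds and the second fails is at most
\begin{equation*}
\E\Big[\rho_r\{x:\|F_{W+x}\|\le R_0\};\ \|F_W\|>R\Big].
\end{equation*}
By (\ref{T2}) with $f=F_W$, this is at most $\Prob[\|F_W\|>R]\le2/100$. So (\ref{ev2}) fails with probability at most $4/100$.

{\em Conclusion.} Apply Lemma \ref{circle} to $\zeta\mapsto Q(\zeta Z)$ and use $\dtv(W,Z)\le1/100$. This shows that
\begin{equation}\label{ev3}
|Q(W)|\ge3^{-99m}\,m\,c_m(r)
\end{equation}
fails with probability at most $2/100$. Hence (\ref{ev1}), (\ref{ev2}) and (\ref{ev3}) hold together with positive probability. We conclude that $c_m(r)\le100\beta(2\cdot3^{199})^m\le\beta C_0^m$.
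\end{proof}

The constant $\beta$ in (\ref{embed}) can in turn be estimated by the numbers $c_j$. Under a change of scale, its contribution in degree $j$ decreases like $r^{-2j}$, whereas $c_j(r)$ decreases like $r^{-j}$. This difference allows us to eliminate $\beta$.

\begin{pro}\label{growth}
There is a universal constant $C_1\ge1$ such that, if $r\ge r_0$, $D(r)\le1/100$ and $c_4(r)\le1$, then $c_j(r)\le C_1^j$ for all $j\ge1$.
\end{pro}

\begin{proof}
Write $c_j=c_j(r)$ and $\beta_j=\sup_{h\in\mathcal H_j}\int|h|^2d\rho_r$. As $\int x^{\otimes2}d\rho_r\le I$, we have $\beta_1\le1$. On $\R^N$, $|h|^2$ is the product of $h$ and the polynomial with the conjugate coefficients. So (\ref{product}) and (\ref{gram}) give $\beta_2\le4c_4\le4$ and $\beta_3\le8c_6$. By (\ref{gram}) and the Cauchy--Schwarz inequality, $c_6\le2\sqrt{c_4c_8}\le2\sqrt{c_8}$.

Let $j\ge4$. Put $c_j'=c_j$ for even $j$ and $c_j'=\sqrt{c_{j-1}c_{j+1}}$ for odd $j$. Let $h=\ip T{z^{\otimes j}}\in\mathcal H_j$ and write $|h|=\omega h$ with $|\omega|=1$. Then
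\begin{equation*}
\int|h|\,d\rho_r\le|T|\,\Big|\int\omega(x)x^{\otimes j}\rho_r(dx)\Big|\le\Big(\frac1{2^jj!}\iint|\ip xy|^j\,d\rho_r\,d\rho_r\Big)^{1/2}\le2c_j',
\end{equation*}
where for odd $j$ we used the Cauchy--Schwarz inequality again. Put $b=2\cdot48^2$. Applied to $2^{-j}h^2$, (\ref{T1}) says that $\rho_r\{|h|^2>b^ju\}\le u^{-2}$ for $u\ge1$. So the set $\{|h|^2>b^j\}$ contributes at most $2b^j$ to $\int|h|^2d\rho_r$. Its complement contributes at most $b^{j/2}\int|h|\,d\rho_r$. Thus
\begin{equation}\label{betaj}
\beta_j\le2b^j(c_j'+1)\qquad(j\ge4).
\end{equation}

Let $a=4bC_0$ and $M=\sup_{j\ge1}c_j(aC_0)^{-j}$. This number is finite because $A$ is bounded. By (\ref{betaj}),
\begin{equation*}
\sum_{j\ge4}\beta_ja^{-2j}\le2(M+1)\sum_{j\ge4}4^{-j}\le\frac{M+1}2.
\end{equation*}
Splitting a polynomial into its homogeneous parts and using the Cauchy--Schwarz inequality, we see that $\rho_{ar}$ satisfies (\ref{embed}) with $\beta=1+\sum_{j\ge1}\beta_ja^{-2j}$. Since $D(ar)\le D(r)$, Proposition \ref{Stein} gives $c_ja^{-j}\le\beta C_0^j$ for all $j$. That is,
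\begin{equation*}
M\le\beta\le6+16(aC_0)^4\sqrt M+\frac{M+1}2.
\end{equation*}
Hence $M$ is bounded by a universal constant.
\end{proof}

In the rest of the proof, $0<\vartheta<1$ is fixed and $C$ denotes constants that depend at most on $\vartheta$.

\begin{lem}\label{low}
Under the assumptions of Proposition \ref{growth},
\begin{equation*}
\max_{1\le j\le4}c_j(r)\le C\,D(r)^\vartheta.
\end{equation*}
\end{lem}

\begin{proof}
Let $\mu$ be the law of $(S+\sigma_rG_1)/r$, so that $\|\mu-\gamma_1\|_1=2D(r)$. Let $M_j=\int H_j\,d\mu$, with the Hermite tensors for $\tau=1$. As power series in $y$,
\begin{equation*}
\sum_{j\ge0}\frac{\ip{M_j}{y^{\otimes j}}}{j!}=\int e^{\ip yx-|y|^2/2}\mu(dx)=\exp\Big(\sum_{j\ge1}\frac{\ip{r^{-j}\kappa_j}{y^{\otimes j}}}{j!}\Big).
\end{equation*}
So, for $j\ge1$, $M_j$ is a universal linear combination of symmetrized tensor products of the $r^{-i}\kappa_i$ with $1\le i\le j$. Conversely, $r^{-j}\kappa_j$ is such a combination of the $M_i$ with $1\le i\le j$. By Proposition \ref{growth}, $|M_j|$ is bounded in terms of $j$ alone. Expanding in Hermite polynomials, we find that $|\int P\,d\mu|\le C(J)\|P\|_{L^2(\gamma_1)}$ for every real polynomial $P$ of degree at most $J$.

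Choose an even integer $q$ with $1-1/q\ge\vartheta$. Let $P=\ip T{H_j}$, with $1\le j\le4$ and $T$ real and symmetric of norm $1$. Gaussian hypercontractivity (\cite[Theorem 5.10]{Ja}) gives $\|P\|_{L^{2q}(\gamma_1)}\le(2q-1)^{j/2}\|P\|_{L^2(\gamma_1)}$. Applying the previous estimate to $P^q$, we get $\int P^q\,d(\mu+\gamma_1)\le C$. By H\"older's inequality,
\begin{equation*}
|\ip T{M_j}|=\Big|\int P\,d(\mu-\gamma_1)\Big|\le C\|\mu-\gamma_1\|_1^{1-1/q}\le C\,D(r)^\vartheta.
\end{equation*}
Thus $|M_j|\le CD(r)^\vartheta$ for $1\le j\le4$, and the same bound follows for $r^{-j}|\kappa_j|$.
\end{proof}

It remains to estimate $D(r)$. This is where $\Fel$ enters.

\begin{lem}\label{accompany}
For $r\ge r_1:=600r_0$, we have $D(r)\le C\big(\epsilon+\sqrt{\epsilon\,c_4(r)}\big)$.
\end{lem}

\begin{proof}
Let $\tau=\sigma_r^2/4$, so that $\tau\ge r^2/8\ge1$. By Lemma \ref{Poissonize}, $D(r)\le\epsilon+p+\alpha(\tau)$. Put $g_{kl}=\ip{Y_k}{Y_l^0}/r^2$.

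By (\ref{T1}), $\E|h(Y_k/r_0)|\le2\cdot48^j$ for $h\in\mathcal H_j$. Hence $|\E Y_k^{\otimes j}|\le2(48r_0)^j\sqrt{2^jj!}$. For even $j$ it follows that $\E g_{kl}^j\le4\cdot64^{-j}j!$, and so
\begin{equation*}
\E\,e^{32|g_{kl}|}\le2\,\E\cosh(32g_{kl})\le16.
\end{equation*}
Since $\varphi(u)\le\frac12u^2e^{|u|}$, H\"older's inequality gives
\begin{equation*}
\E\,\varphi(\ip{Y_k}{Y_l^0}/\tau)\le32\,\E\big[g_{kl}^2e^{8|g_{kl}|}\big]\le64\,(\E g_{kl}^2)^{1/2}(\E g_{kl}^4)^{1/4}.
\end{equation*}
By the Cauchy--Schwarz inequality and (\ref{gram}),
\begin{equation*}
\sum_{k,l}\E g_{kl}^2\,(\E g_{kl}^4)^{1/2}\le\Fel\cdot\Big(\sum_{k,l}\E g_{kl}^4\Big)^{1/2}\le\sqrt{384}\,\epsilon\,c_4(r).
\end{equation*}
Now use (\ref{alpha}) and $p\le65\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Converse}]
Choose $\vartheta<1$ with $\vartheta^2/(2-\vartheta)\ge\theta$. By enlarging $K$, we may assume that $\epsilon=d_\sigma(\Sigma,\Xi)+\Fel$ is smaller than any given positive constant depending only on $\theta$. In particular (\ref{standing}) holds, and we take $A$ from Proposition \ref{truncation}.

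Let $r$ be the smallest number with $r\ge r_1$ and $c_4(r)\le1$, and put $c=\max_{j\le4}c_j(r)$. By Lemma \ref{accompany}, $D(r)\le C\sqrt\epsilon\le1/100$. So Proposition \ref{growth} and Lemma \ref{low} apply, and
\begin{equation}\label{self}
c\le C\Big(\epsilon+\sqrt{\epsilon\,c_4(r)}\Big)^\vartheta\le C\epsilon^{\vartheta/2}<1.
\end{equation}
Thus $c_4(r)<1$, and the minimality of $r$ forces $r=r_1$. If $c\ge\epsilon$, the first inequality in (\ref{self}) gives $c\le C(\epsilon c)^{\vartheta/2}$. So in all cases
\begin{equation}\label{small}
c\le C\epsilon^{\vartheta/(2-\vartheta)}.
\end{equation}

Write $g=\ip xy$, and let double integrals refer to $\rho_{r_1}\otimes\rho_{r_1}$. By (\ref{gram}) and Proposition \ref{growth}, $\iint g^j\le(2C_1^2)^jj!$ for $j\ge3$. With $b=1/(4C_1^2)$ it follows that
\begin{equation*}
\iint g^4e^{b|g|}\le2\iint g^4\cosh(bg)\le C.
\end{equation*}
As $\iint g^4\le384c^2$, H\"older's inequality yields
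\begin{equation*}
\iint g^4e^{(1-\vartheta)b|g|}\le\Big(\iint g^4\Big)^\vartheta\Big(\iint g^4e^{b|g|}\Big)^{1-\vartheta}\le Cc^{2\vartheta}.
\end{equation*}
Let $K\ge600^2/((1-\vartheta)b)$ and $\tau\ge K(1+\sigma^2)$. Then $t=r_1^2/\tau\le(1-\vartheta)b\le1$. Since $\psi(u)\le u^3/6+u^4e^{|u|}$ and $0\le\iint g^3\le48c^2$,
\begin{equation*}
\Psi_{n,\tau}(A)^2=\iint\psi(tg)\le8c^2+Cc^{2\vartheta}\le Cc^{2\vartheta}.
\end{equation*}
The other two terms in (\ref{fraction}) are $p\le65\epsilon$ and $|\kappa_2|/\tau\le\sqrt8\,c$. By (\ref{small}),
\begin{equation*}
L_{n,\tau}\le65\epsilon+Cc^\vartheta\le C\epsilon^\theta,
\end{equation*}
which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} V. Bentkus, {\em A Lyapunov-type bound in $\R^d$}, Theory Probab. Appl. 49 (2005), 311--323.

\bibitem{BLV1} B. Berckmoes, R. Lowen and J. Van Casteren, {\em An isometric study of the Lindeberg--Feller CLT via Stein's method}, arXiv:1112.5719.

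\bibitem{BLV2} B. Berckmoes, R. Lowen and J. Van Casteren, {\em Stein's method and a quantitative Lindeberg CLT for the Fourier transforms of random vectors}, arXiv:1304.1934.

\bibitem{Bo} T. Bonis, {\em Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem}, Probab. Theory Related Fields 178 (2020), 827--860.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz, {\em Testing for high-dimensional geometry in random graphs}, Random Structures Algorithms 49 (2016), 503--532.

\bibitem{DK} D. De and D. Kunisky, {\em Statistical-to-computational gaps in central limit theorems for high-dimensional tensors}, arXiv:2611.15803.

\bibitem{FK} X. Fang and Y. Koike, {\em Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls}, arXiv:2009.00339.

\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang, {\em Sharp fourth-moment Wasserstein CLT bounds}, arXiv:2610.35354.

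\bibitem{F68} W. Feller, {\em On the Berry--Esseen theorem}, Z. Wahrscheinlichkeitstheorie verw. Gebiete 10 (1968), 261--268.

\bibitem{F71} W. Feller, {\em An Introduction to Probability Theory and Its Applications, Vol. II}, 2nd ed., Wiley, 1971.

\bibitem{GGNP} Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy, {\em Convergence of smoothed empirical measures with applications to entropy estimation}, IEEE Trans. Inform. Theory 66 (2020), 4368--4391.

\bibitem{HB} P. Hall and A. D. Barbour, {\em Reversing the Berry--Esseen inequality}, Proc. Amer. Math. Soc. 90 (1984), 107--110.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina, {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{Ja} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{LP} G. Last and M. Penrose, {\em Lectures on the Poisson Process}, Cambridge University Press, 2017.

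\bibitem{Li} Z. Ling, {\em The multivariate Berry--Esseen theorem with an absolute constant}, arXiv:2611.02195.

\bibitem{Ni} E. M. Nikishin, {\em Resonance theorems and superlinear operators}, Russian Math. Surveys 25 (1970), no. 6, 125--187.

\bibitem{Nu} D. Nualart, {\em The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Sh} A. Shamov, {\em On Gaussian multiplicative chaos}, J. Funct. Anal. 270 (2016), 3224--3261.

\bibitem{Zh} M. Zhilova, {\em Sharp and explicit Berry--Esseen inequalities over convex sets}, arXiv:2611.13106.

\end{thebibliography}

\end{document}
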